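# A Utility Characterization of Continuous Quasi-Concave Reward-Risk Ratios that Admit Universal Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust ratio optimization protects an investor as long as the distribution of returns stays in a prescribed ambiguity set. We ask which performance ratios can be optimized with no distributional information at all. Returns form an arbitrary bounded sequence, and the investor may hold the benchmark. After a small fixed fee, the investor must nearly match every fixed portfolio whose average shortfall is bounded below. We settle the question for all continuous, law invariant, scale invariant and quasi-concave indices that are positive exactly when the mean is positive and increase strictly with cash. Monotonicity and smoothness are not assumed. Such a strategy exists if and only if each upper level set of the index is generated by a concave utility function, and any two of these utilities either coincide or act on non-overlapping ranges of the gain-loss ratio. As consequences, the only admissible ratios of the mean to a continuous norm of the shortfall are those given by $L^p$ norms. The only admissible spectral index is the tail value-at-risk index, up to a relabelling of its levels. In particular, the STARR ratio admits no universal portfolio.

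**Key words.** Reward-risk ratio, universal portfolio, acceptability index, generalized Sharpe ratio, distributionally robust optimization

## 1 Introduction

Ranking portfolios by reward per unit of risk goes back to Sharpe [20]. Many alternatives to his ratio are now in use, among them the gain-loss ratio [1], the Sortino and Kappa ratios [11] and the STARR ratio; see Stoyanov et al. [21] for an overview. Cherny and Madan [4] built a theory of acceptability indices on the properties that such measures tend to share, notably scale invariance and quasi-concavity.

Maximizing any of these measures requires a distribution of returns, and that distribution is unknown. One response is to optimize against the worst distribution satisfying moment conditions, as in Popescu [18] and Delage and Ye [6]. Liu, Meskarian and Xu [14] did this for the ratio of expected excess return to expected shortfall below a benchmark. They tested their model by re-estimating the moments on a rolling window. The guarantee of such a model applies only to distributions in the ambiguity set, and a changing market may leave that set. This leads to a more basic question: for which ratios can an investor who rebalances over time do as well as the best fixed portfolio, whatever the returns turn out to be?

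For the growth rate of wealth, Cover's universal portfolio [5] achieves this. Online convex optimization [23] does the same for the average of any concave Lipschitz utility. For ratios, the best known results are negative. Even-Dar, Kearns and Wortman [8] proved that vanishing regret is impossible for the Sharpe ratio when all wealth must be spread over the given assets. Mannor and Shimkin [17] proved a similar impossibility for reward per unit of time. In a benchmarked problem, however, the investor can usually reduce exposure by holding the benchmark, as in the experiments of [14]. We show that the answer then depends on the ratio, and we determine how.

The answer involves the generalized Sharpe ratios of Hodges [10] and Černý [3], which measure a return by the expected utility of its best multiple. The closest structural results known to us derive expected utility from dynamic consistency of the *values* of a risk measure; see Weber [22] and Kupper and Schachermayer [13]. Dynamic consistency of scale invariant indices is studied in [2, 12], and Goetzmann et al. [9] characterize measures that cannot be manipulated. In our setting the hypothesis constrains only optimal *position sizes*, and the resulting class is larger than the class generated by a single utility.

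The main contributions of this paper are as follows.

- For indices satisfying Assumption 2.1, we give a necessary and sufficient condition for the existence of universal portfolios (Theorem 2.1). The index must be assembled from generalized Sharpe ratios and the gain-loss ratio. Necessity holds already with three assets, a known horizon and randomized strategies.

- For every index meeting the condition we give a deterministic gradient method that does not need the horizon (Algorithm 5.1). It nearly attains the robust optimal value of every ambiguity set that contains the realized distribution (Corollary 5.1).

- We solve the condition for two standard families, one-sided ratios (Theorem 6.1) and spectral indices (Theorem 6.2). We also show that every pattern of ranges allowed by the characterization occurs (Example 6.1).

Indices that are not quasi-concave, such as the Rachev ratio, or not continuous, such as the minimax ratio, are outside our scope. We do not seek optimal rates of convergence.

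Throughout the paper we use the following notation. $L^\infty$ is the space of bounded random variables on an atomless probability space. Our functionals depend only on laws, so we identify a variable with its law when convenient and choose couplings freely. A variable is *atomless* if its law has no atoms. We write $F_S$ and $Q_S$ for the distribution and quantile functions of $S$, and put $S_\pm=\max(\pm S,0)$. For $S\ne0$, the gain-loss ratio is
$$\Omega(S):=\mathbb E[S_+]/\mathbb E[S_-]\in[0,\infty].$$
The notation $S_n\Rightarrow S$ means that the $S_n$ are uniformly bounded and converge to $S$ in law. A finite sequence $(s_1,\dots,s_T)$ is regarded as a random variable on $T$ equally likely points.

## 2 Universal reward-risk models

Let $S$ denote a return in excess of a benchmark. We measure its performance by an index $\alpha:L^\infty\to[0,\infty]$.

**Assumption 2.1** *The value $\alpha(S)$ depends only on the law of $S$, and*

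*(a) $\alpha(\lambda S)=\alpha(S)$ for $\lambda>0$, and $\alpha(S+S')\ge\min\{\alpha(S),\alpha(S')\}$;*

*(b) $\alpha(S)>0$ if and only if $\mathbb E[S]>0$, and $\alpha(1)=\infty$;*

*(c) if $0<\alpha(S)<\infty$, then $\alpha(S+c)>\alpha(S)$ for every constant $c>0$;*

*(d) if $S_n\Rightarrow S$, then $\liminf_n\alpha(S_n)\ge\alpha(S)$; if in addition $P(S<0)>0$ or $P(S=0)=0$, then $\alpha(S_n)\to\alpha(S)$.*

The assumption holds for the ratio $\mathbb E[S]/\mathbb E[S_-]$ of [14] and for the Sharpe, Sortino and STARR ratios. Here a ratio is set to $0$ if the mean is nonpositive, and otherwise to $\infty$ if the risk is nonpositive.

For $\tau\in(0,\infty)$ let $\mathcal A_\tau:=\{S:\alpha(S)>\tau\}$. This is a norm-open convex cone containing $1$. The function $c\mapsto\alpha(S+c)$ is nondecreasing, and
$$\alpha(S)\ge\tau,\ c>0\quad\Longrightarrow\quad S+c\in\mathcal A_\tau. \tag{2.1}$$
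If $S$ is atomless, this function is continuous and takes each value in $(0,\infty)$ exactly once.

A *market* consists of a compact convex set $X\subset\mathbb R^k$ containing $0$ and a compact set $\Xi\subset\mathbb R^k$, with units chosen so that $|x^T\xi|\le1$ on $X\times\Xi$. The vector $x$ is the difference between a portfolio and the benchmark, so $x^T\xi$ is the excess return. A *strategy* chooses $x_t\in X$ as a measurable function of $\xi_1,\dots,\xi_{t-1}$. After $T$ periods, put
$$s(x):=(x^T\xi_t)_{t\le T},\qquad \hat s:=(x_t^T\xi_t)_{t\le T}.$$

**Definition 2.1** The index $\alpha$ *admits universal portfolios* if, for every market and every $\epsilon\in(0,1)$, there are $\delta>0$, $T_0$ and a strategy with the following property. For all $T\ge T_0$ and all $\xi_1,\dots,\xi_T\in\Xi$,
$$\alpha(\hat s-\delta)\ \ge\ \min\{\alpha(s(x)),1/\epsilon\}-\epsilon\quad\text{for all }x\in X\text{ with }\mathbb E[s(x)_-]\ge\epsilon. \tag{2.2}$$
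It admits them *weakly* if the following holds in the single market $X=\{x\in\mathbb R^3_+:x_1+x_2+x_3\le1\}$, $\Xi=[-1,1]^3$. For every $\epsilon$ there is $\delta>0$ such that, for each large $T$, some randomized strategy satisfies (2.2) with probability at least $2/3$ on every fixed sequence of length $T$.

The lower bound on the shortfall is the sample form of condition (2.4) in [14]. The fee $\delta$ may be very small, but it does not depend on $T$. Without it, one could inflate a ratio by raising the stakes geometrically from an exponentially small level and stopping after the first gain.

We will compare this definition with a static property. Let $\mathcal D$ be the set of laws on $[-1,1]$ whose densities are bounded above and bounded away from zero. This set is closed under mixing, and every law on $[-1,1]$ is a limit of its elements. Given $Y_1,Y_2,Y_3\in\mathcal D$ and $w\in(0,1/2)$, let $J$ be independent of the $Y_j$ and take the values $1,2,3$ with probabilities $w,w,1-2w$. Consider the problem
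$$\max_{\mu\in\mathbb R^3_+}\ \alpha(V(\mu)),\qquad V(\mu):=\mu_JY_J. \tag{2.3}$$

**Definition 2.2** The index $\alpha$ is *consistent* if any two problems (2.3) that differ only in $Y_3$ and have finite positive optimal values possess, for every $\epsilon>0$, $\epsilon$-optimal solutions with the same $(\mu_1,\mu_2)$.

In other words, two opportunities can be sized correctly before a third is known.

Let $\mathcal U$ be the set of concave functions $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $u'(0+)=1$. For $u\in\mathcal U$ define
$$G_u(S):=\sup_{\lambda\ge0}\mathbb E[u(\lambda S)],\qquad a(u):=u'(0-),\qquad b(u):=\frac{u'(-\infty)}{u'(+\infty)},$$
with $b(u)=\infty$ if $u'(+\infty)\le0$. For $g\ge0$, the set $\{G_u>g\}$ is the cone generated by the open convex set $\{\mathbb E[u(S)]>g\}$, so it is open and convex. Concavity and the limit $\lambda\to\infty$ give
$$u(s)\le s_+-a(u)s_-,\qquad\qquad \Omega(S)>b(u)\ \Longrightarrow\ G_u(S)=\infty. \tag{2.4}$$
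Thus $G_u$ discriminates only between returns whose gain-loss ratios lie between $a(u)$ and $b(u)$. We can now state the main result.

**Theorem 2.1** *Under Assumption 2.1, the following are equivalent.*

*(i) $\alpha$ admits universal portfolios.*

*(ii) $\alpha$ admits universal portfolios weakly.*

*(iii) $\alpha$ is consistent.*

*(iv) For every $\tau\in(0,\infty)$ there are $u_\tau\in\mathcal U$ and $g_\tau\ge0$ such that*
$$\mathcal A_\tau=\{S:G_{u_\tau}(S)>g_\tau\}, \tag{2.5}$$
*and whenever $\tau<\tau'$, either $u_\tau=u_{\tau'}$ or $b(u_\tau)\le a(u_{\tau'})$.*

At one extreme a single utility serves all levels. The Sharpe ratio is an example, with $u(s)=s-s^2/2$. At the other extreme every range is a single point. This is the ratio of [14], with $u_\tau(s)=s-\tau s_-$ and $g_\tau=0$.

The implication (i)$\Rightarrow$(ii) is trivial. We prove (ii)$\Rightarrow$(iii) next, (iii)$\Rightarrow$(iv) in Sections 3 and 4, and (iv)$\Rightarrow$(i) in Section 5. Assumption 2.1 is in force from now on.

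**Proposition 2.1** *If $\alpha$ admits universal portfolios weakly, then it is consistent.*

**Proof.** Take two problems as in Definition 2.2, with optimal values $v$ and $\tilde v$. Tildes refer to the second problem. Fix $0<\epsilon'<\min(v,\tilde v)$ and choose $(\epsilon'/2)$-optimal solutions $\mu^*,\tilde\mu^*$, scaled to lie in $X$. Choose $\epsilon\in(0,1)$ smaller than $\epsilon'/2$, $1/v$, $1/\tilde v$, $\mathbb E[V(\mu^*)_-]$ and $\mathbb E[\tilde V(\tilde\mu^*)_-]$. Let $\delta$ be the corresponding fee.

Step 1. Let $J_t=1$ in the first $\lfloor wT\rfloor$ periods, $J_t=2$ in the next $\lfloor wT\rfloor$, and $J_t=3$ afterwards. Let $\xi_t$ have coordinate $J_t$ equal to $y_t$ and its other coordinates zero, where the $y_t$ are independent and $y_t$ has the law of $Y_{J_t}$. Build a second sequence that shares the first two blocks and uses $\tilde Y_3$ in the third. Run the strategy on both sequences with the same internal randomization. With probability at least $1/3$, (2.2) holds for both.

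Let $\ell_t\in[0,1]$ be the position in asset $J_t$. For a continuous function $f$ on $\{1,2,3\}\times[0,1]\times[-1,1]$, put $\bar f(j,\ell)=\mathbb E[f(j,\ell,Y_j)]$. Then
$$\frac1T\sum_{t\le T}\big(f(J_t,\ell_t,y_t)-\bar f(J_t,\ell_t)\big)$$
is an average of bounded martingale differences, so it tends to zero in probability. The same is true for the second sequence. We may therefore select one realization for each large $T$ so that both guarantees hold and these averages tend to zero for a countable dense set of functions $f$.

Along a subsequence, the empirical laws of $(J_t,\ell_t,y_t)$ converge to the law of a triple $(J,\Lambda,Y_J)$ in which $\Lambda$ and $Y_J$ are conditionally independent given $J$. We obtain $(J,\tilde\Lambda,\tilde Y_J)$ in the same way. The conditional laws of $\Lambda$ and $\tilde\Lambda$ agree on $J=1$ and on $J=2$.

Now $\hat s-\delta\Rightarrow\Lambda Y_J-\delta$ and $s(\mu^*)\Rightarrow V(\mu^*)$, and both limits take negative values. Hence (2.2) and Assumption 2.1 (d) give $\alpha(\Lambda Y_J-\delta)\ge v-\epsilon'$.

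Step 2. Put $\mu_j=\mathbb E[\Lambda\mid J=j]$. Let $\Lambda^1,\Lambda^2,\dots$ be copies of $\Lambda$ that are conditionally independent of each other and of $Y_J$, given $J$. By Assumption 2.1 (a),
$$\alpha\Big(\frac1n\sum_{i\le n}\Lambda^iY_J-\delta\Big)\ge v-\epsilon'.$$
Letting $n\to\infty$ gives $\alpha(V(\mu))\ge\alpha(V(\mu)-\delta)\ge v-\epsilon'$. Likewise $\tilde\mu$ is $\epsilon'$-optimal for the second problem, and $(\mu_1,\mu_2)=(\tilde\mu_1,\tilde\mu_2)$. ■

## 3 Dual formulation and comparison of kernels

We now study the supporting functionals of the level sets of $\alpha$. They act as marginal utilities that may change from one return to another, as in Machina's local utility analysis [15]. Their ordering property is the familiar one of Dybvig [7]. The aim of this section is to show that consistency ties them together.

Call $S$ *regular* if it is atomless and $0<\alpha(S)<\infty$. A *kernel* of a regular $S$ is a nonincreasing function $\psi$ such that $\psi(S)$ is integrable, $\mathbb E[\psi(S)]>0$, $\mathbb E[S\psi(S)]=0$, and
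$$\mathbb E[\psi(S)S']\ge0\quad\text{whenever }\alpha(S')\ge\alpha(S), \tag{3.6}$$
for every coupling of $S$ and $S'\in L^\infty$.

We use the classical rearrangement inequality. Given the laws of $Z\in L^1$ and $S'\in L^\infty$, the expectation $\mathbb E[ZS']$ is minimal exactly when the pair is *countermonotone*. This means that $(Z(\omega)-Z(\omega'))(S'(\omega)-S'(\omega'))\le0$ for almost all pairs $(\omega,\omega')$.

**Lemma 3.1** *Let $S$ be regular.*

*(i) $S$ has a kernel.*

*(ii) If $\psi$ is a kernel of $S$ and $\mathbb E[\psi(S)S']\le0$, then $\alpha(S')\le\alpha(S)$. If moreover $\alpha(S')=\alpha(S)$, then $\psi(S)$ and $S'$ are countermonotone.*

*(iii) Let $S_n\Rightarrow S$, where $S_n$ is regular with kernel $\psi_n$. Couple the variables by $S_n=Q_{S_n}(U)$ and $S=Q_S(U)$, with $U$ uniform. Then a subsequence of $Z_n:=\psi_n(S_n)/\mathbb E[\psi_n(S_n)]$ converges almost surely and in $L^1$ to $\psi(S)$, for some kernel $\psi$ of $S$.*

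**Proof.** Put $\tau=\alpha(S)$.

Part (i). Work on a space carrying $S$ and an independent uniform variable, so that every coupling with $S$ can be realized. By the Hahn–Banach theorem, there is a continuous linear functional $\ell$ on $L^\infty$ with $\ell>0$ on $\mathcal A_\tau$, $\ell(S)\le0$ and $\ell(1)=1$. By (2.1), $\ell(S')\ge0$ whenever $\alpha(S')\ge\tau$. In particular $\ell(S)=0$.

If $P(B_n)\to0$ and $M>0$, then $S+1\pm M\mathbf 1_{B_n}\in\mathcal A_\tau$ for large $n$, so $|\ell(\mathbf 1_{B_n})|\le1/M$. Hence $\ell$ is countably additive, and $\ell=\mathbb E[Z\,\cdot\,]$ for some $Z\in L^1$. The variable $S$ minimizes $\ell$ among variables with its law, so $Z$ and $S$ are countermonotone. Since $S$ is atomless, $Z$ is a nonincreasing function of $S$.

Part (ii). If $\alpha(S')>\tau$, then $\alpha(S'-c)>\tau$ for some $c>0$, and (3.6) gives $\mathbb E[\psi(S)S']>0$. If $\alpha(S')=\tau$, then (3.6) shows that the given coupling minimizes $\mathbb E[\psi(S)S']$.

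Part (iii). If $P(B_n)\to0$, then
$$\alpha(S_n+1\pm M\mathbf 1_{B_n})\to\alpha(S+1)>\tau=\lim_n\alpha(S_n).$$
By (3.6), $|\mathbb E[Z_n\mathbf 1_{B_n}]|\le1/M$ for large $n$. This holds for every $M$ and along every subsequence, so the $Z_n$ are uniformly integrable.

The $Z_n$ are nonincreasing functions of $U$. By Helly's theorem, a subsequence converges almost surely and in $L^1$ to a nonincreasing function $Z$ of $U=F_S(S)$. Clearly $\mathbb E[Z]=1$ and $\mathbb E[ZS]=0$. If $\alpha(S')\ge\tau$ and $c>0$, then $\alpha(S'+c)>\alpha(S_n)$ for large $n$, so $\mathbb E[Z(S'+c)]\ge0$. Letting $c\downarrow0$ gives (3.6). ■

For the rest of this section we consider kernels of regular elements of $\mathcal D$. They are finite functions on $(-1,1)$, which we identify when they agree almost everywhere. In the identity
$$0=\psi(0+)\mathbb E[S]+\mathbb E[S(\psi(S)-\psi(0+))],$$
the last integrand is nonpositive. Since $\mathbb E[S]>0$ and $\psi\ne0$, it follows that $\psi(0+)>0$. We normalize so that $\psi(0+)=1$, and put
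$$a(\psi):=\psi(0-),\qquad b(\psi):=\psi(-1+)/\psi(1-),$$
with $b(\psi)=\infty$ if $\psi(1-)\le0$.

Call $\psi$ *flat* if it is constant on each of $(-1,0)$ and $(0,1)$. We have $s\psi(s)\le s_+-a(\psi)s_-$. If $b(\psi)$ is finite, we also have $s\psi(s)\ge\psi(1-)(s_+-b(\psi)s_-)$. Taking expectations gives
$$a(\psi)=\Omega(S)=b(\psi)\ \text{ if $\psi$ is flat},\qquad a(\psi)<\Omega(S)<b(\psi)\ \text{ otherwise}. \tag{3.7}$$

**Lemma 3.2** *Let $\alpha$ be consistent, and let $\psi,\tilde\psi$ be kernels of regular $S,\tilde S\in\mathcal D$. For $i=1,2$, let $Y_i\in\mathcal D$ and $\lambda_i,\tilde\lambda_i\in(0,1)$ satisfy*
$$\Omega(Y_i)>\max\{a(\psi),a(\tilde\psi)\},\qquad \mathbb E[Y_i\psi(\lambda_iY_i)]=\mathbb E[Y_i\tilde\psi(\tilde\lambda_iY_i)]=0.$$
*Then $\lambda_1/\lambda_2=\tilde\lambda_1/\tilde\lambda_2$.*

**Proof.** For small $w>0$, the density bounds allow us to write
$$\mathrm{law}(S)=w\,\mathrm{law}(\lambda_1Y_1)+w\,\mathrm{law}(\lambda_2Y_2)+(1-2w)\,\mathrm{law}(Y_3)$$
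with $Y_3\in\mathcal D$. Decompose $\tilde S$ in the same way, with the same $w$. This gives two problems (2.3) that differ only in $Y_3$.

In the first problem we may take $S=V(\lambda_1,\lambda_2,1)$. Since $\mathbb E[S\psi(S)]=0$, we also have $\mathbb E[Y_3\psi(Y_3)]=0$. Hence $\mathbb E[\psi(S)V(\mu)]=0$ for every $\mu$. By Lemma 3.1 (ii), the optimal value is $\alpha(S)$, and every optimal $V(\mu)$ is countermonotone with $\psi(S)$. Write such a solution as $V(\mu)=c_JS$.

Fix $i\in\{1,2\}$. The function $\psi$ cannot be constant on both $(-\lambda_i,0)$ and $(0,\lambda_i)$, because then $\Omega(Y_i)=a(\psi)$. So there is a nonzero $s_i\in(-\lambda_i,\lambda_i)$ such that $\psi(s)>\psi(s')$ whenever $s<s_i<s'$. Conditionally on $J=i$, and also on $J=3$, the variable $S$ has a positive density near $s_i$. Countermonotonicity therefore gives
$$c_is\le c_3s'\qquad\text{and}\qquad c_3s\le c_is'$$
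for almost all such $s,s'$ near $s_i$. Letting $s,s'\to s_i$ yields $c_i=c_3$.

Thus the optimal solutions are exactly the positive multiples of $(\lambda_1,\lambda_2,1)$. The objective is continuous on the unit simplex, so $\mu_1/\mu_2\to\lambda_1/\lambda_2$ along $\epsilon$-optimal solutions as $\epsilon\to0$. In the second problem the corresponding limit is $\tilde\lambda_1/\tilde\lambda_2$. By consistency the two limits are equal. ■

**Proposition 3.1** *Let $\alpha$ be consistent. Let $\psi,\tilde\psi$ be non-flat kernels of regular elements of $\mathcal D$, and suppose that the intervals $(a(\psi),b(\psi))$ and $(a(\tilde\psi),b(\tilde\psi))$ intersect. Then, after exchanging $\psi$ and $\tilde\psi$ if necessary, there is $c\in(0,1]$ such that*
$$\psi(s)=\tilde\psi(cs)\quad\text{for almost all }s\in(-1,1). \tag{3.8}$$
*In particular, $a(\psi)=a(\tilde\psi)$.*

**Proof.** Put $\bar a=\max\{a(\psi),a(\tilde\psi)\}$. For $Y\in\mathcal D$, the functions
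$$D_Y(\lambda)=\mathbb E[Y\psi(\lambda Y)],\qquad \tilde D_Y(\lambda)=\mathbb E[Y\tilde\psi(\lambda Y)]$$
are continuous and nonincreasing on $(0,1)$. Both are positive near $0$ if $\Omega(Y)>\bar a$.

Step 1. Let $r$ lie in both intervals. Choose $m_0\in(0,1)$ such that both kernels are continuous at $\pm m_0$, with $\psi(-m_0)>r\psi(m_0)$ and $\tilde\psi(-m_0)>r\tilde\psi(m_0)$. Approximate the law on $\{-1,1\}$ with gain-loss ratio $r$ by elements of $\mathcal D$. This gives $Y\in\mathcal D$ with $\Omega(Y)>\bar a$, $D_Y(m_0)<0$ and $\tilde D_Y(m_0)<0$.

Hence $D_Y$ and $\tilde D_Y$ have zeros $\lambda,\tilde\lambda\in(0,1)$. These are unique, by Lemma 3.2 with $Y_1=Y_2=Y$. Put $c=\tilde\lambda/\lambda$. By symmetry we may assume $c\le1$.

Step 2. Fix $m\in(\lambda,1)$ and $c'\in(c,1/m)$. Let $\mathcal M$ be the set of variables $W$ with $W/m\in\mathcal D$ and
$$\Omega(W)>\bar a,\qquad \mathbb E[W\tilde\psi(c'W)]<0,\qquad \mathbb E[W\psi(W)]=0. \tag{3.9}$$
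The variable $\lambda Y$ satisfies (3.9). Since $s\psi(s)$ takes both signs, some $W$ with $W/m\in\mathcal D$ satisfies the last condition in (3.9). Mixing a small amount of its law into that of $\lambda Y$ shows that $\mathcal M\ne\emptyset$.

For $W\in\mathcal M$ we have $D_{W/m}(m)=0$ and $\tilde D_{W/m}(c'm)<0$. So $\tilde D_{W/m}$ has a zero in $(0,1)$. Lemma 3.2, applied to $Y$ and $W/m$, shows that this zero is $cm$. Therefore
$$\mathbb E[W\tilde\psi(cW)]=0\quad\text{for all }W\in\mathcal M. \tag{3.10}$$

Step 3. Let $p$ be the density of an element of $\mathcal M$. Let $q$ be bounded on $[-m,m]$, with $\int q(s)\,ds=\int q(s)s\psi(s)\,ds=0$. For small $t$, $p+tq$ is again the density of an element of $\mathcal M$. By (3.10), $\int q(s)s\tilde\psi(cs)\,ds=0$.

Consequently $s\tilde\psi(cs)=\kappa_0+\kappa_1s\psi(s)$ almost everywhere on $[-m,m]$, for some constants $\kappa_0,\kappa_1$. Integration against $p$ gives $\kappa_0=0$, and the normalization at $0+$ gives $\kappa_1=1$. Letting $m\uparrow1$ proves (3.8). ■

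## 4 Construction of the utility functions

Throughout this section $\alpha$ is consistent. Let $O\subset(1,\infty)$ be the union of the intervals $(a(\psi),b(\psi))$ over all non-flat kernels of regular elements of $\mathcal D$. By Proposition 3.1, intervals that intersect have the same left endpoint. So each component $(a,b)$ of $O$ is the union of the intervals with left endpoint $a$.

We treat first the gain-loss ratios outside $O$, and then the components of $O$.

**Lemma 4.1** *Let $r\in(1,\infty)\setminus O$. Then $\alpha$ has a constant value $h(r)\in(0,\infty]$ on $\{\Omega=r\}$. Moreover, $\alpha\le h(r)$ on $\{\Omega\le r\}$ and $\alpha\ge h(r)$ on $\{\Omega\ge r\}$. If $h(r)<\infty$, then $\mathcal A_{h(r)}=\{\Omega>r\}$.*

**Proof.** Let $S,S'\in\mathcal D$ have gain-loss ratio $r$ and the same probability $p$ of being negative. Couple them so that their signs agree. If $\alpha(S)<\infty$, then a kernel $\psi$ of $S$ is flat by (3.7), and
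$$\mathbb E[\psi(S)S']=\mathbb E[S'_+]-r\,\mathbb E[S'_-]=0.$$
Hence $\alpha(S')\le\alpha(S)$. By symmetry, on $\mathcal D\cap\{\Omega=r\}$ the index is a function $\chi(p)$ of $p$ alone, possibly infinite.

Now let $S$ be any variable with $\Omega(S)=r$, scaled into $(-1,1)$, and let $P(S<0)\le p\le P(S\le0)$. Its law is a mixture, with weights $p$ and $1-p$, of a law on $(-1,0]$ and a law on $[0,1)$. Approximate each part, without changing its mean, by a density bounded above and away from zero on its half of $[-1,1]$. Continuity gives $\alpha(S)=\chi(p)$. Taking $S$ with an atom at $0$ of mass close to one shows that $\chi$ is constant.

Every nonconstant $S$ has a unique translate with gain-loss ratio $r$. The remaining assertions follow from this, the monotonicity of $c\mapsto\alpha(S+c)$ and (2.1). For constants they follow from Assumption 2.1 (b). ■

We also put $h(1)=0$, which is the value of $\alpha$ on $\{\Omega\le1\}$.

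**Lemma 4.2** *Let $(a,b)$ be a component of $O$. Put $I=(a,b)$ if $b<\infty$, and $I=(a,\infty]$ otherwise. There is $u\in\mathcal U$, with $a(u)=a$, $b(u)=b$ and derivative $\Psi$, such that:*

*(i) every regular $S$ with $\Omega(S)\in I$ has a kernel $\Psi(\lambda\,\cdot)$ with $\lambda>0$;*

*(ii) if $S_n\Rightarrow S$, all these variables are regular, $\Omega(S)\in I$, and $\Psi(\lambda_n\,\cdot)$ is a kernel of $S_n$, then $(\lambda_n)$ is bounded.*

**Proof.** We proceed in four steps.

Step 1. Gluing the kernels. Consider the non-flat kernels with left endpoint $a$, and fix one of them, $\psi_0$. By Proposition 3.1, each such kernel $\psi$ satisfies either $\psi=\psi_0(\lambda\,\cdot)$ with $\lambda\le1$, or $\psi_0=\psi(\cdot/\lambda)$ on $(-1,1)$ with $\lambda\ge1$.

In the second case $\lambda$ is unique, since an identity $\psi_0=\psi_0(d\,\cdot)$ with $d<1$ would make $\psi_0$ flat. The function $\psi(\cdot/\lambda)$ then extends $\psi_0$ to $(-\lambda,\lambda)$. By Proposition 3.1 and this uniqueness, any two such extensions agree on their common domain.

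Let $K\in[1,\infty]$ be the supremum of these $\lambda$. We obtain a nonincreasing function $\Psi$ on $(-K,K)$ such that each kernel under consideration is $\Psi(\lambda\,\cdot)$ for some $\lambda\le K$. Moreover $\Psi(0+)=1$, $\Psi(0-)=a$, and $\Psi(-\lambda)/\Psi(\lambda)_+\to b$ as $\lambda\uparrow K$.

Step 2. Passing to limits. Suppose that $S_n\Rightarrow S$ are regular with values in $[-1,1]$, that $\Omega(S)\in I$, and that $\Psi(\lambda_n\,\cdot)$ is a kernel of $S_n$ with $\lambda_n\le K$. We claim that every cluster point $\lambda\in[0,\infty]$ of $(\lambda_n)$ is finite and positive, and that $\Psi(\lambda\,\cdot)$ is a kernel of $S$.

By Lemma 3.1 (iii), we may assume that $\lambda_n\to\lambda$, $S_n\to S$ and $\kappa_n\Psi(\lambda_nS_n)\to Z$ almost surely. Here $\kappa_n>0$, the limit $Z$ comes from a kernel of $S$, $\mathbb E[Z]=1$ and $\mathbb E[ZS]=0$.

If $\lambda=0$, then $Z$ is proportional to $\mathbf 1_{S>0}+a\mathbf 1_{S<0}$, so $\Omega(S)=a$. If $\lambda=\infty$ and $b<\infty$, we get $\Omega(S)=b$ in the same way. Both contradict $\Omega(S)\in I$.

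If $\lambda=b=\infty$, there are three cases.

- If $\Psi$ takes negative values, then $ZS\le0$.
- If $\Psi\ge0$ and $P(S<0)>0$, then $\Psi(+\infty)/\Psi(-\infty)=0$ forces $Z=0$ on $\{S>0\}$. Again $ZS\le0$.
- If $\Psi\ge0$ and $S>0$ almost surely, then $ZS\ge0$.

In each case $\mathbb E[ZS]=0$ gives $Z=0$, a contradiction.

Thus $0<\lambda<\infty$, and $\Psi(\lambda_nS_n)\to\Psi(\lambda S)$ almost surely. This limit is not identically zero. Otherwise $\lambda S$ would lie almost surely in the interior of the interval $\{\Psi=0\}$, and we would have $Z=0$. Hence $Z$ is a positive multiple of $\Psi(\lambda S)$, which proves the claim.

Step 3. Excluding flat kernels. Let $\mathcal Z$ be the set of regular $S\in\mathcal D$ with $a<\Omega(S)<b$. Let $\mathcal Z_0$ consist of those having a flat kernel, and $\mathcal Z_1$ of those having a non-flat one. These sets cover $\mathcal Z$, and $\mathcal Z_1\ne\emptyset$. By (3.7), every non-flat kernel of an element of $\mathcal Z$ has left endpoint $a$.

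The two sets are disjoint. Indeed, the average of a flat and a non-flat kernel of $S$ would be a non-flat kernel with left endpoint $(\Omega(S)+a)/2\ne a$.

Both sets are closed in $\mathcal Z$. For $\mathcal Z_0$ this follows from Lemma 3.1 (iii). For $\mathcal Z_1$ it follows from Step 2, where the limit kernel is non-flat because $\Psi(0-)=a\ne\Omega(S)$. To conclude that $\mathcal Z=\mathcal Z_1$, it remains to show that $\mathcal Z$ is path connected.

Let $\nu_0,\nu_1\in\mathcal Z$, let $\nu$ be uniform on $[-1,0]$, and put
$$\nu_{\theta,t}=(1-t)\big((1-\theta)\nu_0+\theta\nu_1\big)+t\nu\in\mathcal D,\qquad\theta\in[0,1],\ t\in[0,1).$$
Its gain-loss ratio lies in $(a,b)$ at $t=0$ and decreases strictly in $t$. It equals $a$ at a point $t(\theta)$ that depends continuously on $\theta$. At that point $\alpha=h(a)\le\alpha(\nu_0)<\infty$. By continuity and compactness, there is $\kappa<1$ such that $\nu_{\theta,\kappa t(\theta)}\in\mathcal Z$ for all $\theta$.

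For $\theta\in\{0,1\}$, let $S$ have law $\nu_\theta$ and kernel $\psi$. Replace $S$, independently and with probability $t$, by an independent draw from $\nu$. The result $S'$ has law $\nu_{\theta,t}$ and satisfies $\mathbb E[\psi(S)S']\le0$. So $\alpha(\nu_{\theta,t})<\infty$ by Lemma 3.1 (ii), and $\nu_{\theta,t}\in\mathcal Z$ for $t\le\kappa t(\theta)$. The three arcs together join $\nu_0$ to $\nu_1$.

Step 4. Conclusion. A regular $S$ with values in $[-1,1]$ and $\Omega(S)\in I$ is a limit of elements of $\mathcal D$, and these eventually belong to $\mathcal Z$. By Steps 2 and 3, $S$ has a kernel $\Psi(\lambda\,\cdot)$ with $\lambda\le K$.

Applying this to $S/n$ gives $\mathbb E[S\Psi(\lambda_nS/n)]=0$ for some $\lambda_n\le K$. If $K$ were finite, letting $n\to\infty$ would give $\Omega(S)=a$. Hence $K=\infty$. Put $u(s)=\int_0^s\Psi$. After rescaling the variables into $[-1,1]$, assertion (i) has just been proved, and (ii) follows from Step 2. ■

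The last step is to recover the level sets of $\alpha$ from their kernels.

**Proposition 4.1** *If $\alpha$ is consistent, then it satisfies Theorem 2.1 (iv).*

**Proof.** Fix $\tau\in(0,\infty)$. On the connected set $\mathcal D$, the index is continuous, vanishes at the uniform law and takes arbitrarily large values. So some $S_\tau\in\mathcal D$ has $\alpha(S_\tau)=\tau$. Put $r_\tau=\Omega(S_\tau)$.

If $r_\tau\notin O$, Lemma 4.1 gives (2.5) with $u_\tau(s)=s_+-r_\tau s_-$ and $g_\tau=0$.

Otherwise $r_\tau$ lies in a component $(a,b)$. Let $u_\tau=u$ be the utility of that component from Lemma 4.2. Translating $S_\tau$ shows that $h(a)<\tau$, and that $h(b)>\tau$ if $b<\infty$. By Lemma 4.1, every variable with index $\tau$ therefore has its gain-loss ratio in $I$. Steps 1 and 2 prove (2.5) in this case.

Step 1. We show that $G_u$ is constant on the regular variables with index $\tau$. Take two of them, $R_0$ and $R_1$, realized as their quantile functions on $(0,1)$. Their convex combinations are atomless. Define $c(t)$ for $t\in[0,1]$ by
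$$R_t=(1-t)R_0+tR_1+c(t),\qquad\alpha(R_t)=\tau.$$
The cone $\mathcal A_\tau$ contains a closed ball of some radius $\rho>0$ around $1$. Assumption 2.1 (a) then gives $|c(t)-c(t')|\le|t-t'|\,\|R_1-R_0\|_\infty/\rho$.

By Lemma 4.2, $R_t$ has a kernel $\Psi(\lambda_t\,\cdot)$, and $\sup_t\lambda_t<\infty$. For $\lambda\ge0$ and any $S'$, concavity gives
$$\mathbb E[u(\lambda S')]\le\mathbb E[u(\lambda_tR_t)]+\lambda\,\mathbb E[\Psi(\lambda_tR_t)S']. \tag{4.11}$$
Hence $\gamma(t):=G_u(R_t)=\mathbb E[u(\lambda_tR_t)]$. We also have $\gamma(t')\ge\mathbb E[u(\lambda_tR_{t'})]$ for all $t,t'$, with equality at $t'=t$. It follows that $\gamma$ is Lipschitz. At every interior point where $\gamma$ and $c$ are differentiable,
$$\gamma'(t)=\lambda_t\,\mathbb E\big[\Psi(\lambda_tR_t)(R_1-R_0+c'(t))\big].$$
By (3.6), the function $t'\mapsto\mathbb E[\Psi(\lambda_tR_t)R_{t'}]$ is nonnegative, and it vanishes at $t'=t$. So $\gamma'(t)=0$ almost everywhere, and $\gamma$ is constant. Denote its value by $g_\tau$.

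Step 2. Let $R$ be regular with index $\tau$ and kernel $\Psi(\lambda\,\cdot)$. By (4.11), $G_u(R-c)\le g_\tau$ for $c\ge0$.

The derivative of $c\mapsto\mathbb E[u(\lambda(R+c))]$ at $0$ is positive, so $G_u(R+c)>g_\tau$ for small $c>0$. Jensen's inequality then shows that the convex cone $\{G_u>g_\tau\}$ contains $1$. Hence it contains $R+c$ for every $c>0$.

Every atomless variable is a translate of such an $R$. So the two sides of (2.5) contain the same atomless variables. Both sides are open and convex. An arbitrary $S$ is the midpoint of the atomless variables $S\pm tU$, where $U$ is uniform and independent of $S$, and $t>0$ is as small as we wish. This proves (2.5).

Step 3. Let $\tau<\tau'$. If $r_\tau$ and $r_{\tau'}$ lie in the same component of $O$, then $u_\tau=u_{\tau'}$. Otherwise some $r\notin O$ lies between them, endpoints included. If $r_{\tau'}\le r\le r_\tau$, Lemma 4.1 gives $\tau'\le h(r)\le\tau$, which is false. Hence $r_\tau\le r\le r_{\tau'}$, and so $b(u_\tau)\le r\le a(u_{\tau'})$. ■

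## 5 A multi-scale gradient method

We now assume Theorem 2.1 (iv) and construct a strategy. It runs one gradient method for each utility and gives much larger weights to the utilities of higher levels. The ordering condition in (iv) ensures that these larger positions do not spoil the guarantee at a lower level.

Fix $\epsilon\in(0,1)$, and put $n=\lceil2/\epsilon\rceil$ and $\tau_l=l\epsilon/2$. Let $v_1,\dots,v_m$ be the distinct functions among $u_{\tau_1},\dots,u_{\tau_n}$, in order of first appearance. Then $b(v_i)\le a(v_j)$ for $i<j$.

For $l\le n$, let $\mathcal L_l$ be the set of laws on $[-1,1]$ with $\mathbb E[S_-]\ge\epsilon$ and $\alpha(S)\ge\tau_{l+1}$. It is compact by Assumption 2.1 (d), and it lies in $\mathcal A_{\tau_l}$. By (2.5) and a finite covering argument, there are $\Gamma\ge1$ and $\eta>0$ such that
$$\max_{0\le\lambda\le\Gamma}\mathbb E[u_{\tau_l}(\lambda S)]\ge g_{\tau_l}+3\eta\quad\text{for all }l\le n,\ S\in\mathcal L_l. \tag{5.12}$$
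Choose $\kappa\in(0,1)$ so that $|v_i(\Gamma s)-v_i(\Gamma(s-\kappa))|\le\eta$ for all $i$ and all $|s|\le1$. Choose $\rho\in(0,1)$ so that $1+D\in\mathcal A_{\tau_n}$ whenever $|D|\le\rho$. Put
$$\theta=\kappa\rho/8,\qquad w_i=\theta^{m+1-i},\qquad\delta=\theta w_1.$$
These constants depend only on $\alpha$ and $\epsilon$.

**Algorithm 5.1** *(Multi-scale gradient method)*

Step 1. Set $t=1$ and $x_1^i=0$ for $i=1,\dots,m$.

Step 2. Hold $x_t=\sum_iw_ix_t^i$ and observe $\xi_t$.

Step 3. For each $i$, let $x_{t+1}^i$ be the Euclidean projection onto $X$ of
$$x_t^i+t^{-1/2}\,\Gamma\,v_i'(\Gamma\,\xi_t^Tx_t^i)\,\xi_t,$$
where $v_i'$ is the right derivative. Increase $t$ by one and go to Step 2.

The position $x_t$ is feasible because $\sum_iw_i\le1$ and $0\in X$.

Step 3 is the method of Zinkevich [23]. His Theorem 1 applies to concave payoffs with supergradients of norm at most $L$ on a compact convex set of diameter $d$. It states that the total payoff over $T$ periods is at least that of any fixed point, less $(d^2/2+L^2)\sqrt T$. Writing $s^i=(\xi_t^Tx_t^i)_{t\le T}$, we obtain
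$$\mathbb E[v_i(\Gamma s^i)]\ge\max_{x\in X}\mathbb E[v_i(\Gamma s(x))]-e_T,\qquad e_T:=C/\sqrt T, \tag{5.13}$$
where $C>0$ does not depend on $T$ or on the sequence.

**Theorem 5.1** *Under Assumption 2.1 and condition (iv) of Theorem 2.1, Algorithm 5.1 satisfies (2.2) for every sequence and every $T$ with $e_T\le\min(\eta,\delta)$.*

**Proof.** Let $x\in X$ satisfy $\mathbb E[s(x)_-]\ge\epsilon$. We may assume that $\alpha(s(x))\ge\epsilon$. Let $l\le n$ be the largest index with $\tau_{l+1}\le\alpha(s(x))$. Then $\tau_l\ge\min\{\alpha(s(x)),1/\epsilon\}-\epsilon$, so it suffices to show that $\hat s-\delta\in\mathcal A_{\tau_l}$. Let $v_i=u_{\tau_l}$.

We have $s(x)\in\mathcal L_l$, and $(\lambda/\Gamma)x\in X$ for $0\le\lambda\le\Gamma$. By (5.12), (5.13) and the choice of $\kappa$,
$$\mathbb E[v_i(\Gamma(s^i-\kappa))]\ge g_{\tau_l}+\eta.$$
Hence $s^i-\kappa\in\mathcal A_{\tau_l}$.

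For $j>i$, compare with the position $0$ in (5.13). By (2.4), $\mathbb E[s^j_+-a(v_j)s^j_-]\ge-e_T$. Therefore
$$\Omega(s^j+2e_T)>a(v_j)\ge b(v_i).$$
By (2.4) and (2.5), $s^j+2e_T\in\mathcal A_{\tau_l}$.

Finally, write
$$\hat s-\delta=w_i(s^i-\kappa)+\sum_{j>i}w_j(s^j+2e_T)+w_i\kappa(1+D),$$
where
$$w_i\kappa D=\sum_{j<i}w_js^j-\delta-2e_T\sum_{j>i}w_j.$$
The last expression is bounded in absolute value by $2\theta w_i+3\delta\le5\theta w_i$, so $|D|\le\rho$. Every term in the decomposition of $\hat s-\delta$ thus lies in the convex cone $\mathcal A_{\tau_l}$, and so does their sum. ■

This completes the proof of Theorem 2.1. To relate it to distributionally robust optimization, let $\mathcal P$ be a set of distributions on $\Xi$, and let $\alpha_P$ denote the index computed under $P$. Define the robust optimal value
$$\vartheta(\mathcal P):=\sup\Big\{\inf_{P\in\mathcal P}\alpha_P(x^T\xi)\ :\ x\in X,\ \inf_{P\in\mathcal P}\mathbb E_P[(x^T\xi)_-]\ge\epsilon\Big\},$$
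with $\sup\emptyset=0$.

**Corollary 5.1** *Under the conditions of Theorem 5.1, $\alpha(\hat s-\delta)\ge\min\{\vartheta(\mathcal P),1/\epsilon\}-\epsilon$ for every set $\mathcal P$ that contains the empirical distribution of $\xi_1,\dots,\xi_T$.*

**Proof.** Apply (2.2) to each $x$ that is feasible in the definition of $\vartheta(\mathcal P)$. ■

The algorithm does not know $\mathcal P$ and solves no semi-infinite program. Each period requires $m$ gradient steps and $m$ projections.

## 6 Applications

We first consider ratios that penalize only shortfalls. Let $\|\cdot\|$ be a law invariant norm on $L^\infty$ that is monotone in $|S|$, with $\|1\|=1$ and $\|\mathbf 1_B\|\to0$ as $P(B)\to0$. Such a norm is continuous under bounded convergence in probability, and the ratio $\mathbb E[S]/\|S_-\|$ satisfies Assumption 2.1.

**Theorem 6.1** *For such a norm, $\alpha(S)=\mathbb E[S]/\|S_-\|$ admits universal portfolios if and only if $\|\cdot\|$ is the $L^p$ norm for some $p\in[1,\infty)$.*

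**Proof.** For $p=1$, take $u_\tau(s)=s-\tau s_-$. For $p>1$, take $u(s)=s-s_-^p/p$. Then $G_u=\alpha^q/q$, where $1/p+1/q=1$. In both cases Theorem 2.1 (iv) holds.

Conversely, let $\alpha$ be consistent. Call $L\ge0$ a *loss profile* if $0<P(L>0)<1$. For every loss profile and every $z\ge0$, there is $S$ with $S_-=L$ and $\mathbb E[S]=z$. By continuity, it suffices to identify the norm on loss profiles.

If some $r\in(1,\infty)$ lies outside $O$, Lemma 4.1 shows that $(r-1)\mathbb E[L]/\|L\|$ is constant. The norm is then the $L^1$ norm.

Otherwise $O=(1,\infty)$, and the proof of Proposition 4.1 provides a single $u$ for all levels, with $a(u)=1$ and $b(u)=\infty$. If $P(S<0)>0$, then $\mathbb E[u(\lambda S)]<0$ for some $\lambda$, so $G_u$ is continuous at $S$. By (2.1) and (2.5), $G_u(S)=H(\alpha(S))$ for such $S$. Here $H(0)=0$, and $H(\tau)=g_\tau$, which is positive because $a(u)=1$.

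We claim that $u'(+\infty)=1$. If not, choose $S$ with $1<\Omega(S)<\infty$ and $u'(+\infty)\Omega(S)<1$. Let $S^\pi$ have the same losses and mean as $S$, with its gain constant on an event of probability $\pi$ and zero elsewhere. Then $\alpha(S^\pi)=\alpha(S)$. For each $\lambda>0$,
$$\limsup_{\pi\to0}\mathbb E[u(\lambda S^\pi)]\le\lambda\big(u'(+\infty)\mathbb E[S_+]-\mathbb E[S_-]\big)<0.$$
By concavity and $u(s)\le s$, it follows that $G_u(S^\pi)\le\lambda\mathbb E[S]$ for small $\pi$. Since $\lambda$ is arbitrary, $H(\alpha(S))=0$, a contradiction.

Thus $u(s)=s-\phi(s_-)$, where $\phi\ge0$ is convex, $\phi(0)=0$ and $\phi'(\infty)=\infty$. For every loss profile,
$$\sup_{\lambda\ge0}\big(\lambda z-\mathbb E[\phi(\lambda L)]\big)=H(z/\|L\|),\qquad z\ge0.$$
Taking conjugates on $[0,\infty)$ gives $\mathbb E[\phi(\lambda L)]=H^*(\lambda\|L\|)$. Taking $L=\mathbf 1_B$ and letting $P(B)\to1$ shows that $H^*=\phi$. In particular,
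$$\phi(\lambda\|\mathbf 1_B\|)=P(B)\phi(\lambda).$$
The norms $\|\mathbf 1_B\|$ take every value in $(0,1)$. So $\phi$ is positive on $(0,\infty)$, and $\phi(y\lambda)/\phi(\lambda)$ does not depend on $\lambda$. A continuous function with this property is a multiple of a power $\lambda^p$. Here $p>1$, because $\phi'(\infty)=\infty$. Hence $\|L\|^p=\mathbb E[L^p]$. ■

Next, call $\alpha$ *spectral* if for every $\tau\in(0,\infty)$ there is a nonincreasing probability density $\varphi_\tau$ on $(0,1)$ such that
$$\mathcal A_\tau=\Big\{S:\int_0^1\varphi_\tau(t)Q_S(t)\,dt>0\Big\}.$$
These are the distortion-based indices of [4]. The STARR ratio divides the mean by the conditional value-at-risk of the loss at tail probability $\beta\in(0,1)$. It is spectral, with $\varphi_\tau$ proportional to $1+(\tau/\beta)\mathbf 1_{(0,\beta)}$.

**Theorem 6.2** *A spectral index satisfying Assumption 2.1 admits universal portfolios if and only if each $\varphi_\tau$ equals $\beta_\tau^{-1}\mathbf 1_{(0,\beta_\tau)}$ for some $\beta_\tau\in(0,1)$. In particular, the STARR ratio does not admit them, even weakly.*

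**Proof.** By the Rockafellar–Uryasev formula [19],
$$\frac1\beta\int_0^\beta Q_S(t)\,dt=\max_c\Big\{c-\frac1\beta\mathbb E[(c-S)_+]\Big\}.$$
This is positive exactly when $G_u(S)>1-\beta$, where $u(s)=\min(s,1)$. The identity is the standard one for buffered probabilities [16]. Sufficiency now follows from Theorem 2.1.

Conversely, let $\alpha$ be consistent. Fix $\tau$ and write $\varphi=\varphi_\tau$. This function is not constant, because $\alpha$ takes values in $(0,\tau]$. If $S\in\mathcal D$ and $\int\varphi Q_S=0$, then $\alpha(S)=\tau$. By the rearrangement inequality, $\varphi\circ F_S$ is then a kernel of $S$.

Such variables can be built as follows. Fix $p\in(0,1)$ with $\varphi(p+)>0$. On $[p,1]$, choose a strictly increasing piecewise linear $Q$ from $0$ to $1$ such that $\int_p^1\varphi Q$ is small. Then choose such a function on $[0,p]$, from $-1$ to $0$, so that $\int_0^1\varphi Q=0$. The ratio of the values of $Q$ at two given points of $(p,1)$ can be prescribed in $(0,1)$.

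Suppose that $\varphi$ takes more than two values, ignoring null sets. Then there are levels $y_1>y_2$ whose crossing points $t_i=\sup\{t:\varphi(t)>y_i\}$ satisfy $0<t_1<t_2<1$. Build $S$ and $\tilde S$ with the same $p<t_1$ and with
$$Q_S(t_1)/Q_S(t_2)\ne Q_{\tilde S}(t_1)/Q_{\tilde S}(t_2).$$
Their kernels are non-flat and have the same normalizing constant and the same interval. By Proposition 3.1, one is a rescaling of the other. Comparing the points where they cross $y_1$ and $y_2$ shows that the two ratios are equal, a contradiction.

So $\varphi$ takes two values $\varphi_1>\varphi_2$, with a jump at some point $\beta$. Suppose that $\varphi_2>0$. Build one variable with $p<\beta$ and another with $p>\beta$. Both kernels have the interval $(1,\varphi_1/\varphi_2)$. One jumps at a positive point and the other at a negative point, which contradicts (3.8). Hence $\varphi_2=0$. ■

Two indices built from the same risk measure can therefore behave differently. Dividing the mean by conditional value-at-risk rules out universal portfolios. Minimizing the tail probability at which conditional value-at-risk is nonpositive allows them.

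Finally, we show that the ranges in Theorem 2.1 (iv) can be arranged arbitrarily.

**Example 6.1** Let $O\subset(1,\infty)$ be any open set. For each component $(a,b)$, define
$$u(s)=s_+-b\,s_-+(b-a)\ln(1+s_-)\ \text{ if }b<\infty,\qquad u(s)=s_+-a\,s_--s_-^2\ \text{ if }b=\infty.$$
Then $a(u)=a$ and $b(u)=b$. For $\Omega(S)\in(a,b)$, put
$$\alpha(S)=a-1+(b-a)\frac{G_u(S)}{1+G_u(S)}\ \text{ if }b<\infty,\qquad \alpha(S)=a-1+G_u(S)\ \text{ if }b=\infty.$$
Elsewhere put $\alpha(S)=(\Omega(S)-1)_+$, with $\alpha(0)=0$.

The function $G_u$ is continuous on $\{a\le\Omega<b\}$ and increases strictly with cash there. It vanishes where $\Omega=a$. It is lower semicontinuous and is infinite where $\Omega=b$. So the pieces join continuously, and each $\mathcal A_\tau$ is a convex cone of the form (2.5). Thus $\alpha$ satisfies Assumption 2.1 and admits universal portfolios. It is a generalized Sharpe ratio on each component of $O$, and it coincides with the ratio of [14] everywhere else.
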